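\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{How Best to Group Wavelet Coefficients:\\ Sharp Measurement Bounds for the Latent Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The significant wavelet coefficients of a signal tend to form a rooted subtree. Rao, Recht and Nowak proposed to recover such signals with the latent group lasso on parent-child pairs, and asked which grouping is best. We answer this question for Gaussian measurements, with sharp leading constants. Consider signals supported in a rooted subtree with $s$ nodes of a $b$-ary tree with $p$ nodes, and let $\Lambda=\log(p/s)$. Parent-child pairs need $\frac{2b}{b+1}s\Lambda$ measurements asymptotically, against $2s\Lambda$ for the lasso. The best of all groupings needs $2s\Lambda/\log_b\Lambda$, and the best grouping without overlap needs twice as many. If the groups may also be weighted, the limit is set by the size of the convex program: with $Rp$ latent variables, where $R\to\infty$ and $\log R=o(\Lambda)$, the optimum is $2s\Lambda/\log_b(R\Lambda)$. Finally, we prove a lower bound of the same order for piecewise constant signals with random jumps, whatever their amplitudes, when each coefficient lies in at most $R$ groups.
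\end{abstract}

\section{Introduction}

A signal of length $p$ with $s$ nonzero coefficients can be recovered by the lasso from about $2s\log(p/s)$ Gaussian measurements \cite{DT,CRPW}. In imaging one knows more than the number of nonzeros. Wavelet coefficients are indexed by a tree, and an edge in the signal produces large coefficients along a branch. The number of rooted subtrees with $s$ nodes is only exponential in $s$, and greedy methods that use this fact succeed with $O(s)$ measurements \cite{BCDH,CT}.

Rao, Recht and Nowak \cite{RRN}, following \cite{RNWK}, exploit the tree with a convex program. They put each coefficient in a group with its parent and minimize the latent group lasso norm of \cite{JOV}. They close by leaving open how the coefficients are best grouped. We take this question in three parts:
\begin{enumerate}
\item How many measurements do parent-child pairs save?
\item How many can any grouping save, and how much of the saving is due to overlap?
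\item The program is solved by making one copy of each coefficient for every group that contains it. How do measurements trade against this replication?
\end{enumerate}

\subsection{Prior Work}

Most analyses of the latent group lasso fix the groups and give sufficient conditions for recovery \cite{JOV,OJV,Percival,RRN,RNCR}. Obozinski, Jacob and Vert \cite{OJV} describe its subgradients and stress the role of weights. Obozinski and Bach \cite{OB} identify the weighted norm as a relaxation of a set cover penalty. For trees, parent-child pairs are a common compromise between accuracy and cost \cite{CLH}, and groups of ancestors are studied in \cite{YB}. Huang, Zhang and Metaxas \cite{HZM} observe, for a greedy method, that tree structure can be approximated using $p^{1+\eps}$ blocks. Our weighted constructions follow \cite{HZM,OB} in treating squared weights as code lengths.

It is also known that overlap can do harm. For the $k$-support norm, whose groups are all the sets of size $k$, the bounds of Chen and Banerjee \cite{CB} depend on the magnitudes of the coefficients, and the norm fails on $1$-sparse vectors \cite{TGV}. Traonmilin, Gribonval and Vaiter \cite{TGV} optimize over regularizers for sparse and low rank models, under criteria based on restricted isometry. We know of no earlier lower bound for tree sparse signals that holds for every latent grouping and exceeds order $s$.

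\subsection{Our Contributions}

Let $\Lambda=\log(p/s)$ and let $b$ be the number of children of a node. We determine the worst case number of measurements, up to a factor $1+o(1)$, in each of the following cases. The first line is classical.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Grouping & Measurements\\
\hline
Singletons (the lasso) & $2s\Lambda$\\
Parent-child pairs & $\frac{2b}{b+1}\,s\Lambda$\\
Best disjoint groups, with or without weights & $4s\Lambda/\log_b\Lambda$\\
Best groups of any number, size and overlap, unweighted & $2s\Lambda/\log_b\Lambda$\\
Best weighted groups of total size $Rp$ \ ($R\to\infty$, $\log R=o(\Lambda)$) & $2s\Lambda/\log_b(R\Lambda)$\\
\hline
\end{tabular}
\end{center}
The optimal groupings are explicit. Our main conclusions are these:
\begin{enumerate}
\item The norm of \cite{RRN}, which is unweighted, can improve on the lasso by the factor $\log_b\log(p/s)$ and no more. Overlap accounts for exactly a factor of two.
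\item With weights, $O(s)$ measurements can be reached if and only if the program has $p\,(p/s)^{c}$ latent variables for some constant $c>0$.
\item The obstruction also applies to typical signals. If each coefficient lies in at most $R$ groups and the support is a union of random branches, then with high probability \emph{every} signal with that support needs order $s\Lambda/\log(R\Lambda)$ measurements.
\end{enumerate}

Section \ref{sec:model} sets up the problem and states the basic estimates. Sections \ref{sec:best}, \ref{sec:repl} and \ref{sec:blocks} prove the three conclusions in turn. Section \ref{sec:conc} discusses what remains open, and the appendices prove the lemmas.

\section{The Tree Sparsity Model}
\label{sec:model}

\subsection{Notations}

The coordinates of $\R^p$ are the nodes of the complete $b$-ary tree with depths $0,\dots,D$, so that $b^D\le p<2b^D$. One has $b=2$ for signals and $b=4$ for each orientation of an image. A node counts as its own ancestor and descendant. A set of nodes is \emph{rooted} if it contains all ancestors of its elements. The \emph{top} of a connected set is its node of least depth. We let $\Sigma_s$ be the set of nonzero vectors whose support lies in a rooted set of at most $s$ nodes.

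We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for $x$ with the entries outside $S$ set to zero, $\one_S$ for the indicator vector of $S$, and $g$ for a standard Gaussian vector. Unless stated otherwise, limits are taken with $b\ge2$ fixed and
\begin{equation}
\label{regime}
\Lambda=\log(p/s)\to\infty,\qquad s/\log p\to\infty .
\end{equation}
In proofs, $\eps>0$ is a small constant that is sent to zero at the end, and inequalities are asserted far enough along the limit. We often use $\sum_{j\le y}\binom{n}{j}\le(en/y)^y$, valid for real $0<y\le n$.

A \emph{$d$-block} is the set of the $b^d$ descendants lying $d$ generations below some node $w$. For $1\le k\le b^d$, any $k$ or fewer nodes of the block lie in a rooted set of size at most
\begin{equation}
\label{block}
\mathrm{depth}(w)+\sum_{j=0}^d\min(k,b^j)\ \le\ \mathrm{depth}(w)+k\,(d-\log_bk+3).
\end{equation}
Under (\ref{regime}) we have $\mathrm{depth}(w)=o(s)$.

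\subsection{Groups, Weights and the Latent Norm}

Let $\G$ be a family of nonempty groups covering the tree, with weights $c_G>0$. The \emph{latent norm} and its dual unit ball are \cite{JOV,OJV}
\[
\Omega(x)=\min\Big\{\sum_{G\in\G}\sqrt{c_G}\,\|y^G\| : x=\sum_{G\in\G}y^G,\ \mathrm{supp}(y^G)\subset G\Big\},
\]
\[
\B=\{u:\|u_G\|^2\le c_G\ \text{ for all } G\in\G\}.
\]
The norm is \emph{unweighted} if all $c_G$ are equal. Its \emph{size} is $\sum_G|G|$, the number of latent variables. Its \emph{overlap} is the largest number of groups containing one node. Overlap at most $R$ implies size at most $Rp$.

The following description of the subdifferential is essentially in \cite{OJV}.

\begin{lemma}
\label{lem:cert}
Let $x\ne0$ have support $S$. There is a unique maximizer $v$ of $\langle\cdot,x\rangle$ among the vectors of $\B$ supported in $S$, and $\partial\Omega(x)=\{u\in\B:u_S=v\}$. Every node of $S$ lies in a group with $\|v_G\|^2=c_G$.
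\end{lemma}
\begin{proof}
Any maximizer has the last property, since otherwise one of its coordinates could be moved to increase the objective. Apply this to the midpoint of two maximizers. By strict convexity they agree on each group where the midpoint attains equality, so they agree on $S$. Finally, $\partial\Omega(x)$ is the set of maximizers over all of $\B$, and $u\in\B$ implies $u_S\in\B$.
\end{proof}

We call $v$ the \emph{certificate} of $x$, and we call the groups with $\|v_G\|^2=c_G$ \emph{tight}.

\subsection{Statistical Dimension and Exact Recovery}

We observe $\Phi x$, where $\Phi$ is an $n\times p$ matrix with i.i.d.\ Gaussian entries, and minimize $\Omega(z)$ subject to $\Phi z=\Phi x$. Let $\N(x)$ be the cone generated by $\partial\Omega(x)$, and put
\[
\delta(\Omega,x)=\E\,\mathrm{dist}(g,\N(x))^2,\qquad m(\Omega)=\sup_{x\in\Sigma_s}\delta(\Omega,x).
\]
The first quantity is the statistical dimension of the descent cone at $x$. It is the quantity estimated in \cite{CRPW,RRN}, and it governs failure as well as success.

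\begin{proposition}[\cite{ALMT}, Theorem 7.1]
Write $\delta=\delta(\Omega,x)$, and for $\lambda\ge0$ let $\eta=4\exp\big(-\lambda^2/(8\delta+8\lambda)\big)$. The probability that $x$ is the unique minimizer is at least $1-\eta$ if $n\ge\delta+\lambda$, and at most $\eta$ if $n\le\delta-\lambda$.
\end{proposition}

Thus $m(\Omega)$ is, to first order, the number of measurements that $\Omega$ needs to recover each fixed tree sparse signal. It does not change when all weights are multiplied by a constant.

For the lower bounds, let $c_i=\min_{G\ni i}c_G$. Given $N\le p$, let $Z$ consist of $N$ nodes with the smallest $c_i$, and scale the weights so that $\max_{i\in Z}c_i=1$. Then \emph{every group that contains a node outside $Z$ has $c_G\ge1$}. For an unweighted norm, every $c_G$ equals $1$.

\begin{lemma}
\label{lem:lower}
With this scaling, let $x\neq0$ have certificate $v$ and let $\delta(\Omega,x)\le m$.
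\begin{enumerate}
\item[(a)] The tight groups cover at most $m+1$ nodes.
\item[(b)] If $m\ge1$ and $N\ge34m$, then $\sqrt m+6\ge\|v\|\big(\sqrt{2\log(N/(34m))}-2\big)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:lower}. Part (a) gives $m(\Omega)\ge s-1$. None of our lower bounds on $m(\Omega)$ exceeds $2s\Lambda-1$, so in proving them we may assume $m(\Omega)\le2s\Lambda-1$. We then take $N=\lceil pe^{-\sqrt\Lambda}\rceil$ and obtain, uniformly over $x\in\Sigma_s$,
\begin{gather}
\label{cover}
\text{the tight groups of $x$ cover at most $2s\Lambda$ nodes},\\
\label{price}
m(\Omega)\ge(2-o(1))\,\Lambda\,\|v\|^2 .
\end{gather}
Each lower bound will use (\ref{cover}) to find a signal whose certificate is long.

For the upper bounds we use the next lemma, proved in Appendix \ref{app:upper}. It holds for any scaling of the weights.

\begin{lemma}
\label{lem:upper}
Let $x\neq0$ have certificate $v$, and let $U\supset\mathrm{supp}(x)$. Take a finite list of sets $S$ and numbers $\sigma_S\ge0$. Suppose that $v+u\in\B$ whenever $u_U=0$ and $\|u_S\|^2\le\sigma_S$ for all $S$ in the list. Then for $0<\theta<1/2$,
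\[
\delta(\Omega,x)\le\|v\|^2+|U|+\frac1\theta\sum_Se^{-\theta\sigma_S}(1-2\theta)^{-|S|/2}.
\]
\end{lemma}

\begin{corollary}
\label{cor:unw}
Let $\Omega$ be unweighted, with at most $M$ groups of at most $B$ nodes each. Suppose that $\mathrm{supp}(x)$ can be covered by at most $k\le M$ groups, and let $U$ be the union of all groups that meet $\mathrm{supp}(x)$. Then
\[
\delta(\Omega,x)\le k\big(\sqrt{2\log(eM/k)}+\sqrt B\big)^2+|U| .
\]
\end{corollary}
\begin{proof}
Scale all weights to $c=\theta^{-1}\big(\log(M/k)-\frac B2\log(1-2\theta)\big)$, so that $\|v\|^2\le kc$. List the groups that miss the support, with $\sigma_G=c$. Lemma \ref{lem:upper} and the inequality $-\log(1-2\theta)\le2\theta/(1-2\theta)$ give
\[
\delta(\Omega,x)\le|U|+kc+\frac k\theta\le|U|+k\Big(\frac{2\log(eM/k)}{2\theta}+\frac B{1-2\theta}\Big).
\]
Now minimize over $\theta$.
\end{proof}

\section{The Best Grouping of Wavelet Coefficients}
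\label{sec:best}

\begin{theorem}
\label{thm:best}
Assume (\ref{regime}).
\begin{enumerate}
\item[(i)] The unweighted norm on parent-child pairs has $m(\Omega)=\big(\frac{2b}{b+1}+o(1)\big)s\Lambda$.
\item[(ii)] The minimum of $m(\Omega)$ over all unweighted latent norms is $(2+o(1))\,s\Lambda/\log_b\Lambda$.
\item[(iii)] The infimum of $m(\Omega)$ over all norms with disjoint groups is $(4+o(1))\,s\Lambda/\log_b\Lambda$, whether or not weights are allowed.
\end{enumerate}
\end{theorem}

In this section $L=\log_b\Lambda$. One construction attains both (ii) and (iii). Given an integer $1\le R\le\sqrt L$, put
\[
a=\Big\lfloor\frac{\log_b(\Lambda/L^2)}{R+1}\Big\rfloor .
\]
For each node $w$ whose depth is a multiple of $a$, let $G_w$ consist of the descendants of $w$ whose distance from $w$ lies in $[a,(R+1)a)$. Discard empty groups, and add one group holding the nodes of depth less than $a$. We call this the \emph{banded grouping}. It has overlap at most $R$, so for $R=1$ it is a partition.

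\begin{lemma}
\label{lem:band}
If $\Lambda\to\infty$ and $s/L\to\infty$, the unweighted norm of the banded grouping satisfies $m(\Omega)\le(2+o(1))(1+1/R)\,s\Lambda/L$.
\end{lemma}
The proof is in Appendix \ref{app:band}.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:best}]
\emph{Intuition}: Locating a group costs $2\Lambda$ measurements, and each of its nodes costs one more. Groups should therefore have slightly fewer than $\Lambda$ nodes. Since the tree grows exponentially, such groups can follow a branch for only $L$ generations.

Call a set $I$ \emph{independent} if no group contains two of its nodes. For an unweighted norm with $c_G=1$ and an independent $I$, the certificate of $\one_I$ is $\one_I$. The tight groups are those that meet $I$.

\emph{Part (i).} Take the first $\lfloor s/(b+1)\rfloor$ nodes of even depth in breadth first order, together with all their children. This set is rooted and its nodes of odd depth are independent. The lower bound follows from (\ref{price}).

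Conversely, the edges of a rooted set of $s$ nodes can be properly colored with $b+1$ colors, so they contain a matching of at least $(s-1)/(b+1)$ edges. The set is therefore covered by at most $(bs+1)/(b+1)$ pairs. Apply Corollary \ref{cor:unw} with $M=p$, $B=2$ and $|U|\le(b+1)s$.

\emph{Part (ii).} The upper bound is Lemma \ref{lem:band} with $R=\lfloor\sqrt L\rfloor$. For the lower bound, let $k=\lfloor(1-\eps)s/L\rfloor$ and let $d$ be the least integer with $b^d\ge s\Lambda L$. Then $d\le D$ and $d-\log_bk=L+O(\log L)$. Fix a $d$-block $W$. By (\ref{block}), $\one_I\in\Sigma_s$ for every nonempty $I\subset W$ with $|I|\le k$.

If such an $I$ is independent, then by (\ref{cover}) the groups meeting it cover at most $2s\Lambda<|W|$ nodes. So $I$ can be enlarged within $W$ and remain independent. Starting from one node we reach $|I|=k$, and (\ref{price}) gives $m(\Omega)\ge(2-o(1))k\Lambda$.

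\emph{Part (iii).} The upper bound is Lemma \ref{lem:band} with $R=1$. Now consider any weighted partition. If $T$ is rooted and $|T|\le s$, every group that meets $T$ is tight for $\one_T$. These groups cover at most $2s\Lambda$ nodes, and $\|v\|^2$ is at least the number of groups that meet $T\setminus Z$. Put
\[
h=\lceil(1+\eps)L/2\rceil,\qquad k=\lfloor(1-\eps)s/h\rfloor,\qquad d=h+\lceil\log_bk\rceil .
\]
By (\ref{price}), it suffices to find $T$ such that $T\setminus Z$ meets at least $(1-3\eps)s/h$ groups.

By (\ref{block}), any $k$ nodes of a $d$-block lie in a rooted set of at most $s$ nodes. So we are done if $W\setminus Z$ meets $k$ groups for some $d$-block $W$. Assume that this never happens. Choosing one node of $W\setminus Z$ in each group that meets it, we see that
\begin{equation}
\label{few}
\text{for every $d$-block $W$, the groups meeting $W\setminus Z$ cover at most $2s\Lambda$ nodes.}
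\end{equation}

Let $K=\lceil1/\eps\rceil$. The \emph{checkpoints} of a leaf are its ancestors at distances $0,h,\dots,(K-1)h$. Since $D-\log_bs$ has order $\Lambda$, which is much larger than $Kh$, all checkpoints have depth at least $d$. Call a leaf \emph{good} if its checkpoints avoid $Z$ and lie in $K$ different groups.

We claim that a uniformly random leaf is good with probability $1-o(1)$. It has a checkpoint in $Z$ with probability at most $|Z|/b^{D-Kh}=o(1)$. Next take two of its checkpoints, and condition on the $d$-block $W$ that contains the upper one. The lower one is then uniform on at least $b^{d+h}$ nodes. By (\ref{few}), the probability that the upper one is outside $Z$ and shares its group with the lower one is at most
\[
\frac{2s\Lambda}{b^{d+h}}\le\frac{2s\Lambda}{kb^{2h}}=O(L\Lambda^{-\eps})=o(1).
\]
There are fewer than $K^2$ pairs, which proves the claim.

Let $r=\lfloor(1-\eps)s/((K+1)h)\rfloor$ and $d'=(K+1)h+\lceil\log_br\rceil\le D$. Fix a $d'$-block of leaves of which at least half are good. By (\ref{block}), any $r$ of its leaves have at most $s$ ancestors in all. We select $r$ good leaves from it, one at a time. At each stage, the groups that meet the ancestors of the leaves already selected cover at most $2s\Lambda$ nodes. The fraction of the block having a checkpoint among these nodes is at most $2s\Lambda/(rb^{2h})=o(1)$, so we can select a good leaf that has none. The $rK$ checkpoints obtained avoid $Z$ and lie in different groups, and $rK\ge(1-3\eps)s/h$.
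\end{proof}

\subsection{Remarks}
\begin{enumerate}
\item On a quadtree, parent-child pairs save one fifth of the measurements of the lasso in the worst case. On a binary tree they save one third.

\item For $R=1$ the banded grouping is a form of the standard cover showing that trees have asymptotic dimension one \cite{BD}. The covering argument for Lemma \ref{lem:band} is in the spirit of Meir and Moon \cite{MM}.

\item Theorem 4.3 of \cite{RRN} asserts that $k(\sqrt{2\log(M-k)}+\sqrt B)^2+kB$ measurements suffice for a signal carried by $k$ groups, regardless of overlap. With all rooted sets of $s$ nodes as groups this would give $O(s)$, contradicting part (ii). That assertion is false for general overlapping groups, for the reason already seen with the $k$-support norm \cite{CB,TGV}. Take the groups $\{1,j\}$, $2\le j\le p$, and $x=e_1+\eta e_2$ with $\eta>0$, so that $k=1$ and $B=2$. Every subgradient satisfies $|u_j|\le\eta u_1$ for $j\ge2$. Hence $\delta(\Omega,x)\ge p-2$ for small $\eta$, while the asserted bound is $O(\log p)$. Corollary \ref{cor:unw} is a valid substitute, with $|U|$ in place of $kB$. We use no result of \cite{RRN}.
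\end{enumerate}

\section{Weighted Groups and the Cost of Replication}
\label{sec:repl}

In an unweighted norm, one large coefficient makes every group that contains it tight. Weights can prevent this, and additional groups then become useful. We now determine how useful. For $R\ge1$, let $m^*(R)$ be the infimum of $m(\Omega)$ over all weighted latent norms of size at most $Rp$.

\begin{theorem}
\label{thm:repl}
Assume (\ref{regime}). If $R\to\infty$ and $\log R=o(\Lambda)$, then
\[
m^*(R)=(2+o(1))\,\frac{s\Lambda}{\log_b(R\Lambda)} .
\]
The lower bound does not require $R\to\infty$. For arbitrary $R\ge1$, the order of $m^*(R)$ is $s+s\Lambda/\log(R\Lambda)$.
\end{theorem}

For the upper bounds we thicken connected sets. Given $h\ge1$, let $G(A)$ be the set of nodes that lie fewer than $h$ generations below some node of $A$. Thus $A\subset G(A)$ and $|G(A)|\le b^h|A|$.

\begin{lemma}
\label{lem:skel}
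For $0<\theta<1/2$ there are constants $C,C'$, depending only on $b$ and $\theta$, with the following property. Let $\A$ be a family of connected sets that is closed under nonempty intersection with rooted sets, and suppose that the sets $G(A)$, $A\in\A$, cover the tree. Take these sets as groups, with weights
\[
c_{G(A)}=\Lambda/\theta+Cb^h|A| .
\]
Let $T$ be a rooted set of at most $s$ nodes that is covered by groups $G(A_1),\dots,G(A_k)$ with $\sum_j|A_j|\le4s$. Then $\delta(\Omega,x)\le k\Lambda/\theta+C'sb^h$ for every $x\ne0$ supported in $T$.
\end{lemma}
The proof is in Appendix \ref{app:skel}. A first application gives the right order.

\begin{corollary}
\label{cor:order}
Let $\Lambda\to\infty$ and $\Lambda=O(s)$. For every $R\ge1$ there is a latent norm of overlap at most $R$ with $m(\Omega)=O\big(s+s\Lambda/\log(R\Lambda)\big)$.
\end{corollary}
\begin{proof}
If $R\le\Lambda$, use the banded partition. Otherwise let $r=\lfloor\log R/\log(2eb)\rfloor$ and $h=1$, and let $\A$ consist of all connected sets of at most $r$ nodes. There are at most $\frac1j\binom{bj}{j-1}\le(eb)^j$ connected sets with $j$ nodes and a given top, so the overlap is at most $2r(eb)^r\le R$.

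In a rooted set of more than $r$ nodes, take a deepest node whose subtree has more than $r$ nodes. One of its children has a subtree of between $r/b$ and $r$ nodes, which we remove. Repeating this partitions $T$ into at most $bs/r+1$ members of $\A$. Apply Lemma \ref{lem:skel} with $\theta=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repl}]
\emph{Intuition}: If a random set of leaves had a short certificate, many of the leaves would share tight groups. By (\ref{cover}), some of the leaves would then be predictable from the others, which is impossible when there are few groups to choose from. Conversely, a path is determined by its lower end and its length, so the budget $R$ can be spent on the side branches of a group.

Put $L=\log_b(R\Lambda)$, and assume $\log R=o(\Lambda)$ until the last paragraph.

\emph{Lower bound.} Call a leaf \emph{ordinary} if it is outside $Z$ and lies in at most $8R$ groups. At most $p/8<b^D/4$ nodes lie in more than $8R$ groups, and $|Z|=o(p)$. So at least half of the leaves are ordinary. Let $d$ be the least integer with $b^d\ge Rs\Lambda L$. Then $d\le D$, and some $d$-block contains a set $W$ of at least $b^d/2$ ordinary leaves. Put
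\[
k=\lfloor(1-\eps)s/L\rfloor,\qquad j=\lceil\eps k\rceil .
\]
Since $d-\log_bk=L+O(\log L)$, every nonzero vector supported on $k$ nodes of $W$ is in $\Sigma_s$ by (\ref{block}). Also $k\to\infty$.

Call a $k$-subset $I\subset W$ \emph{predictable} if there are a $j$-subset $I_1\subset I$ and at most $j$ groups, each meeting $I\setminus I_1$, whose union contains $I_1$ and has at most $2s\Lambda$ nodes. Draw $I$ as a random sample without replacement. Fix the positions of $I_1$ in the sample and condition on the other nodes. At most $8Rk$ groups meet those nodes. A union bound shows that $I$ is predictable with probability at most
\[
\binom kj\Big(\frac{8eRk}{j}\Big)^j\Big(\frac{2s\Lambda}{|W|-k}\Big)^j
\le\Big(\frac e\eps\cdot\frac{8eR}\eps\cdot\frac8{RL}\Big)^j<1 .
\]
Fix a set $I$ that is not predictable.

Let $v$ have the largest Euclidean norm among the vectors of $\B$ supported in $I$, and take the signal $x=v$. By the Cauchy--Schwarz inequality its certificate is $v$ itself. By maximality, each $i\in I$ lies in a tight group $G$. Since $c_G\ge1$, this group contains a second node of $I$ whenever $|v_i|<1$.

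Suppose that $\|v\|^2\le k-2j$. Then at least $2j$ nodes of $I$ have $|v_i|<1$. Join two nodes of $I$ if they share a tight group. This graph has at least $2j$ vertices that are not isolated. Color a spanning forest of these vertices properly with two colors, and let $I_1$ consist of $j$ vertices of the larger color class. Each node of $I_1$ shares a tight group with a node of $I\setminus I_1$, and by (\ref{cover}) these groups cover at most $2s\Lambda$ nodes. So $I$ is predictable, a contradiction. Hence $\|v\|^2>k-2j\ge(1-4\eps)s/L$, and (\ref{price}) gives the lower bound.

\emph{Upper bound: the groups.} Let $R\to\infty$. If $\log_bR\le2\eps L$, then $\log_b\Lambda\ge(1-2\eps)L$, and Lemma \ref{lem:band} with slowly growing overlap suffices. Assume that $\log_bR>2\eps L$. Put $Q=\Lambda/L\to\infty$ and
\[
h=\lfloor\log_b(Q/\log Q)\rfloor,\qquad
\ell=\lfloor\log_bR-\eps L\rfloor,\qquad
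L'=\ell+h-1,\qquad
q=1+\Big\lfloor\frac L{h-1}\Big\rfloor .
\]
Then $h\to\infty$, $h\le L$, $b^h=o(\Lambda/L)$ and $L'=(1-\eps)L-O(\log L)\le L$.

A \emph{skeleton} is a connected set $A$ with the following properties:
\begin{itemize}
\item its nodes have depth at most $D-h+1$;
\item viewed as a tree rooted at its top, it has at most $q$ leaves;
\item it consists of a downward path of at most $hL$ nodes starting at its top, called the \emph{spine}, and at most $\ell$ other nodes.
\end{itemize}
The family $\A$ of skeletons is closed under nonempty intersection with rooted sets. The sets $G(A)$ for singletons $A\in\A$ already cover the tree. We use the norm of Lemma \ref{lem:skel} with $\theta=(1-\eps)/2$.

\emph{Upper bound: the size.} A skeleton has at most $n_0=\lceil(h+1)L\rceil$ nodes. Its shape as an ordered tree is determined by its depth first traversal, which has fewer than $2n_0$ steps and at most $2q$ maximal runs of upward or downward steps. Recording where the runs end shows that the number of shapes is at most
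\[
(en_0/q)^{2q}=\exp\big(O(Lh^{-1}\log h)\big)=b^{o(L)} .
\]
A skeleton of given shape is determined by which of its nodes ends the spine, where that node lies in the tree, and which child of its parent each node off the spine is. Each group has at most $n_0b^h$ nodes. The size of the norm is therefore at most
\[
b^{o(L)}\cdot n_0\cdot2b^{D-h+1}\cdot b^\ell\cdot n_0b^h\le p\,b^{\ell+o(L)}\le Rp .
\]

\emph{Upper bound: the cover.} Let $T$ be rooted with $|T|\le s$. Let $T'$ be the rooted set of nodes that have a descendant in $T$ exactly $h-1$ generations below. If $T'$ is empty, the group generated by the root covers $T$. Otherwise $T\subset G(T')$, because each node of $T$ is fewer than $h$ generations below its lowest ancestor in $T'$. It suffices to cover $T'$ by skeletons.

List the leaves of $T'$ from left to right as $z_1,z_2,\dots$. Let $P_l$ be the path formed by the ancestors of $z_l$ that are not ancestors of an earlier leaf, and give it \emph{mass} $|P_l|+h-1$. The paths partition $T'$, and each $z_l$ has at least $h-1$ nodes of $T\setminus T'$ below it. So the total mass is at most $s$. Moving from right to left, cut the indices into intervals, closing each interval as soon as its mass exceeds $L'$. There are at most $s/L'+1$ intervals.

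Consider one interval $[i,j]$. The paths $P_{i+1},\dots,P_j$ have total mass at most $L'$. There are thus at most $q-1$ of them, with at most $\ell$ nodes in all. Each such $P_l$ is attached to a node of some $P_{l'}$ with $l'<l$. If $l'\le i$, the point of attachment is an ancestor of both $z_{l'}$ and $z_l$, and hence of $z_i$. Let $S$ be the shortest downward path ending at $z_i$ that contains $P_i$ and all points of attachment of this kind. Cut $S$ into $\lceil|S|/\lfloor hL\rfloor\rceil$ paths of at most $hL$ nodes. Each piece, together with those of $P_{i+1},\dots,P_j$ that hang from it directly or through one another, is a skeleton. These skeletons cover $P_i,\dots,P_j$.

It remains to bound the total length of the paths $S$. Let $w\in S\setminus P_i$ be different from the top of $S$. Then the top of $S$ is the point of attachment of some $P_l$ with $i<l\le j$, so $w$ is an ancestor of $z_i$ but not of $z_l$. The rightmost leaf of $T'$ below $w$ therefore has its index in $[i,j]$. Thus a given $w$ arises for at most one interval, and $\sum|S|\le3s$.

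We have covered $T'$ by skeletons whose sizes add up to at most $4s$ and whose number is at most
\[
\frac s{L'}+1+\frac{3s}{\lfloor hL\rfloor}=(1+o(1))\frac s{(1-\eps)L}.
\]
Since $sb^h=o(s\Lambda/L)$, Lemma \ref{lem:skel} gives $m(\Omega)\le(2+o(1))(1-\eps)^{-2}s\Lambda/L$.

\emph{Arbitrary $R$.} The upper bound on the order is Corollary \ref{cor:order}. For the lower bound, every sequence of parameters has a subsequence on which either $\log R=o(\Lambda)$ or $\Lambda=O(\log R)$. The first case was treated above. In the second, $m^*(R)\ge s-1$ is enough.
\end{proof}

\subsection{Remark: Comparison with Greedy Methods}

By Theorem \ref{thm:repl}, a latent norm can match the $O(s)$ measurements of \cite{BCDH} exactly when $R\ge(p/s)^c$ for some constant $c>0$. A polynomial overhead like that of the block family in \cite{HZM} is therefore unavoidable for the latent group lasso. At the other end, if $R$ is a fixed power of $\Lambda$, weights gain only a constant factor over the banded partition, which needs no replication.

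\section{Piecewise Constant Signals}
\label{sec:blocks}

The signals used in the lower bounds so far were chosen to defeat a given grouping, and some have large coefficients below zero ancestors. We now show that the same order of measurements is needed for signals like those in the experiments of \cite{RRN,RNWK}.

Take a step function on $[0,1]$ with $k$ jumps of fixed nonzero heights at independent uniform positions. Almost surely, its Haar coefficient on a dyadic interval is nonzero exactly when the interval contains a jump. The support of its coefficients down to depth $D$ is thus a union of $k$ random branches of the binary tree.

For general $b$, let $T$ be the union of the branches from the root to $k\geq1$ independent uniform leaves, and let $H=D-\log_bk$. By (\ref{block}), $|T|\le s:=\lfloor k(H+3)\rfloor$. For this $s$ we have $\Lambda\sim H\log b$ as $H\to\infty$. In this section we do not assume (\ref{regime}), and $k$ may be bounded.

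\begin{theorem}
\label{thm:blocks}
Let $H\to\infty$ and $\log R=o(H)$. There are constants $c,C>0$, depending only on $b$, such that the following hold. For any weighted latent norm of overlap at most $R$, with probability $1-o(1)$, every $x$ with support $T$ satisfies
\[
\delta(\Omega,x)\ge c\,\frac{kH^2}{\log(RH)} .
\]
Some latent norm of overlap at most $R$ satisfies $\delta(\Omega,x)\le CkH^2/\log(RH)$ for all such $T$ and $x$.
\end{theorem}

\begin{proof}
\emph{Intuition}: Whatever the amplitudes, the tight groups cover $T$. Nodes of $T$ that are far apart are too unpredictable to lie in small groups that intersect, and there are few large tight groups.

The upper bound is Corollary \ref{cor:order}. For the lower bound put
\[
h=\lceil10\log_b(RH)\rceil,\qquad J=\lfloor H/(2h)\rfloor\to\infty,\qquad N=\lceil kb^{H/4}\rceil ,
\]
and define $Z$ and the scaling of the weights using this $N$. The \emph{checkpoints} of a branch are its nodes at depths $D,D-h,\dots,D-(J-1)h$. We count them with multiplicity, so there are $kJ$ in all. Each of these depths holds at least $kb^{H/2}$ nodes. We first establish two properties of $T$ that do not involve $x$.

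Call a group \emph{small} if it has at most $RH^4$ nodes, and \emph{large} otherwise. Call two nodes \emph{linked} if they lie in small groups that intersect or coincide. A node is linked to at most $R^4H^8$ nodes. Two checkpoints of one branch are linked with probability at most $R^4H^8b^{-h}$, as we see by conditioning on the upper one. Two checkpoints of different branches are linked with probability at most $R^4H^8/(kb^{H/2})$. A given checkpoint is therefore linked to another with probability at most $2JR^4H^8b^{-h}\le2/H$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}
\label{ev1}
\text{at most $kJ/4$ checkpoints are linked to another checkpoint.}
\end{equation}

Let $\mathcal Y$ be the family of sets $Z\cup Y$, where $Y$ is a union of at most $k/H^2$ groups and $|Y|\le kH^2$. There are at most $Rp\le2Rkb^H$ groups, so
\[
|\mathcal Y|\le(2eRH^2b^H)^{k/H^2}\le2^k .
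\]
Each member of $\mathcal Y$ has at most $2N$ nodes. It therefore contains a checkpoint of a given branch with probability at most $4b^{-H/4}$. The branches are independent. So, except with probability at most $2^k\cdot2^k\,(4b^{-H/4})^{k/4}=o(1)$,
\begin{equation}
\label{ev2}
\text{each member of $\mathcal Y$ contains checkpoints of at most $k/4$ branches.}
\end{equation}

Assume (\ref{ev1}) and (\ref{ev2}), and let $x$ have support $T$. We may suppose that $\delta=\delta(\Omega,x)\le kH^2-1$. By Lemma \ref{lem:lower}(a), $\delta\geq|T|-1\geq1$ and the tight groups cover at most $kH^2$ nodes. Their sizes add up to at most $RkH^2$, so at most $k/H^2$ of them are large. The union of $Z$ with the large tight groups thus belongs to $\mathcal Y$.

By (\ref{ev1}) and (\ref{ev2}), at least $kJ/2$ checkpoints lie outside this union and are linked to no other checkpoint. By Lemma \ref{lem:cert} each of them lies in a tight group, which is small and has $c_G\ge1$. These groups are pairwise disjoint, so $\|v\|^2\ge kJ/2$. Finally, $\log(N/(34\delta))\ge(\frac14-o(1))H\log b$. Lemma \ref{lem:lower}(b) with $m=\delta$ gives $\delta\ge(\frac14-o(1))\,kJH\log b$, which has the required order.
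\end{proof}

\section{Conclusions and Discussion}
\label{sec:conc}

We determined how far the choice of groups can take the latent group lasso on wavelet trees. Parent-child pairs gain a constant factor over the lasso. Groups of slightly fewer than $\log(p/s)$ coefficients, spanning about $\log_b\log(p/s)$ scales, gain an unbounded factor and are asymptotically optimal among unweighted norms. Any further gain requires both weights and a larger program, at the rate given by Theorem \ref{thm:repl}.

These results concern latent norms and Gaussian measurements, and they are asymptotic. For images of practical size $\log_b\log(p/s)$ is small and the lower order terms matter, so there is no conflict with the good empirical performance of pairs in \cite{RRN}. We have not determined two constants. For a fixed overlap $R\ge2$, the optimal coefficient of $s\Lambda/\log_b\Lambda$ lies between $2$ and $2+2/R$. Theorem \ref{thm:blocks} is sharp in order only.

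\section{Appendices}

\subsection{Proof of Lemma \ref{lem:lower}}
\label{app:lower}
\begin{proof}
(a) Let $U$ be the union of the tight groups. By Lemma \ref{lem:cert}, every subgradient equals $v$ on the support of $x$. It must then vanish on the rest of each tight group. Hence the restriction of $\N(x)$ to $U$ lies in a line, and $\delta(\Omega,x)\ge|U|-1$.

(b) Put $t=(\sqrt m+6)/\|v\|$ and $\Delta=\mathrm{dist}(g,\N(x))$. Let $X$ be the number of $i\in Z$ with $|g_i|\ge t+1$. It is binomial with $N$ trials and success probability
\[
\rho\ge\sqrt{2/\pi}\;e^{-(t+2)^2/2}\ge\tfrac12e^{-(t+2)^2/2}.
\]
A binomial variable has median at least the integer part of its mean, so $\Prob(X\ge\lfloor N\rho\rfloor)\ge1/2$. The function $\Delta$ is $1$-Lipschitz in $g$ and $\E\Delta\le\sqrt m$. By Gaussian concentration, each of the inequalities $\Delta\le\sqrt m+3$ and $\langle g,v\rangle\le3\|v\|$ fails with probability at most $e^{-9/2}$. Fix a $g$ for which all three events hold.

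Write the point of $\N(x)$ nearest to $g$ as $\tau u$, with $\tau\ge0$ and $u\in\partial\Omega(x)$. Since $\langle u,v\rangle=\|v\|^2$,
\[
\tau\|v\|\le\langle g,v\rangle/\|v\|+\Delta\le\sqrt m+6 ,
\]
so $\tau\le t$. On $Z$ we have $|u_i|\le\sqrt{c_i}\le1$. Each node counted by $X$ therefore contributes at least $1$ to $\Delta^2$, and $X\le(\sqrt m+3)^2\le16m$. Thus $N\rho\le17m$ and $N\le34m\,e^{(t+2)^2/2}$, which is the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}
\label{app:upper}
\begin{proof}
Start from $u=g_{U^c}$ and go through the list. Whenever $\|u_S\|^2>\sigma_S$, shrink $u_S$ by a scalar factor until equality holds. This preserves the earlier constraints and lowers $\|u\|^2$ by at most $(\|g_S\|^2-\sigma_S)_+$. At the end $v+u\in\B$, so $v+u\in\partial\Omega(x)$ by Lemma \ref{lem:cert}.

Outside $U$ we have $u_i=\lambda_ig_i$ with $0\le\lambda_i\le1$. Since $(1-\lambda_i)^2\le1-\lambda_i^2$,
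\[
\|g_{U^c}-u\|^2\le\|g_{U^c}\|^2-\|u\|^2\le\sum_S(\|g_S\|^2-\sigma_S)_+ .
\]
Take expectations, using $y_+\le e^{\theta y}/\theta$ and $\E e^{\theta\|g_S\|^2}=(1-2\theta)^{-|S|/2}$. Then add $\E\|g_U-v\|^2=|U|+\|v\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:band}}
\label{app:band}
\begin{proof}
Let $T$ be rooted with $|T|\le s$. We show that $T$ is covered by at most $s/(Ra)+2$ groups. Call the nodes with depths in $[ja,(j+1)a)$ the $j$th \emph{band}.

As long as a node of depth at least $Ra$ remains, take a deepest remaining node $i$. Let $w$ be the ancestor of $i$ whose depth is a multiple of $a$ and whose distance from $i$ lies in $[Ra,(R+1)a)$. Select $G_w$, charge the first $Ra$ nodes of the path from $w$ to $i$, and delete the nodes of $G_w$. Since $i$ was deepest, this deletes all remaining descendants of $w$ below the band of $w$, and what remains is rooted.

At the moment a node is charged, it has a remaining descendant in a lower band. A charged node that survives the deletion is in the band of $w$ and no longer has one. So no node is charged twice, and at most $s/(Ra)$ groups are selected. The nodes left at the end have depth less than $Ra$. They are covered by the top band and the group of the root.

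There are at most $p$ groups, each of at most $B=b^{(R+1)a}\le\Lambda/L^2$ nodes. Every node of a group that meets $T$ is fewer than $(R+1)a$ generations below a node of $T$, so $|U|\le s\Lambda/L^2$. Apply Corollary \ref{cor:unw} with
\[
k=\Big\lfloor\frac s{Ra}\Big\rfloor+2=(1+o(1))\frac{R+1}R\cdot\frac sL,
\]
and note that $\log(ep/k)=(1+o(1))\Lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:skel}}
\label{app:skel}
\begin{proof}
Define $C$ by $eb\,e^{-\theta C}(1-2\theta)^{-1/2}=1/2$. Let $U=G(T)$, a rooted set of at most $sb^h$ nodes. We apply Lemma \ref{lem:upper} with two kinds of constraints:
\begin{itemize}
\item $\sigma_S=\Lambda/\theta+C|S|$ for every connected set $S$;
\item $\sigma_S=C|S|$ for every connected $S\subset U^c$ whose top has its parent in $U$.
\end{itemize}
Let $u$ vanish on $U$ and satisfy these constraints, and let $A\in\A$. We check that $\|(v+u)_{G(A)}\|^2\le c_{G(A)}$.

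If $A$ misses $T$, so does $G(A)$, and $v$ vanishes there. The set $G(A)$ is connected and has at most $b^h|A|$ nodes, so a constraint of the first kind suffices.

Suppose that $A$ meets $T$. Then $A\cap T\in\A$. Since $T$ is rooted, $G(A)\cap T\subset G(A\cap T)$, and so
\[
\|v_{G(A)}\|^2\le\Lambda/\theta+Cb^h|A\cap T| .
\]
The top of $G(A)$ lies in $T$. Hence each component of $G(A)\setminus U$ is subject to a constraint of the second kind. These components lie in $G(A\setminus T)$, so $\|u_{G(A)}\|^2\le Cb^h|A\setminus T|$. The vectors $u$ and $v$ have disjoint supports, and the two bounds add up to $c_{G(A)}$.

There are at most $(eb)^j$ connected sets with $j$ nodes and a given top. By the choice of $C$, the sum in Lemma \ref{lem:upper} is at most
\[
(pe^{-\Lambda}+b|U|)\sum_{j\ge1}2^{-j}=s+b|U| .
\]
The cover of $T$ gives $\|v\|^2\le k\Lambda/\theta+4Csb^h$, and the lemma follows.
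\end{proof}

\end{document}
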